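# Hodges–Lehmann Bounds for $R$-Estimation in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In location and regression, rank methods come with a guarantee: their efficiency relative to least squares is at least 0.864 for Wilcoxon scores, and at least 1 for van der Waerden scores. We ask whether $R$-estimators of an ICA mixing matrix enjoy a similar guarantee relative to FOBI, JADE and FastICA. With fixed scores they do not. Every finite family of scores has a *blind spot*, a smooth non-Gaussian density at which the rank-based correction destroys the root-$n$ consistency of the preliminary estimator. Using the order statistics as an additional score removes all blind spots if and only if the family spans the van der Waerden score. The resulting one-step estimator has positive worst-case efficiency relative to each of the classical methods. We compute the exact limit of that worst case as the components approach normality. It is $3/4$ against methods based on third moments, $16/25$ against methods based on moments up to order four, and about $0.68$ against log-cosh FastICA. For log-concave components, the first two constants become $1$ and $48/49$, and in the limit there is no loss relative to FOBI, JADE or kurtosis-based FastICA.

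## 1 Introduction

### 1.1 Worst-case efficiency in Independent Component Analysis (ICA)

Rank-based methods are usually recommended on two grounds: they are efficient at a chosen reference density, and they cannot lose much anywhere else. The second claim rests on the bounds of Hodges and Lehmann (1956) and Chernoff and Savage (1958). Such bounds have been extended to serial problems (Hallin 1994), to shape matrices (Paindaveine 2006), and to tests based on optimal transport (Deb et al. 2021).

For the mixing matrix of an independent component model, only the first claim seems to have been established. Ilmonen and Paindaveine (2011) did so for symmetric components, using signed ranks. Hallin and Mehta (2015) removed the symmetry assumption by using ranks. In their simulations, a rank-based correction generally improves on the FOBI and FastICA estimators from which it starts. It is natural to ask how much such a correction can *lose*. The classical answer is not available, because the choice that usually provides it, a Gaussian reference density, makes the rank-based central sequence degenerate.

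Three other lines of work bear on this question. Any fixed nonlinearity is known to fail for some sources (Cardoso 1998), but ranks adapt to the component distributions and might escape that problem. The estimator of Chen and Bickel (2006) is fully efficient, at the price of nonparametric score estimation and further regularity conditions. Closest to us, Jha et al. (2026) and Laplante et al. (2026) use the Wasserstein distance to the Gaussian as a contrast, which amounts to correlating order statistics with normal scores. Jha et al. obtain the asymptotic variance of the one-unit estimator and report good numerical performance. A variance of the same form appears for all-pass time series in Andrews et al. (2007). To our knowledge, no worst-case efficiency bound is known for these normal-score procedures.

Section 2 shows that no finite family of rank scores admits a positive bound, and identifies exactly when the order statistics repair the defect. Section 3 constructs the corresponding one-step $R$-estimator. Section 4 contains the main result, the sharp Hodges–Lehmann constants for that estimator and for the estimator of Jha et al.

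These constants describe the nearly Gaussian regime, the only one in which the variance of our estimator can be large. Over all densities, they hold up to a bounded additive term. We deduce that the overall worst-case efficiency is positive, but we do not determine its value. Proofs are collected in the appendix.

### 1.2 Notation and main assumptions

We observe $\mathbf X_i=\boldsymbol\mu+\boldsymbol\Lambda\mathbf Z_i$, $i=1,\dots,n$. Here $\boldsymbol\Lambda$ is an invertible $k\times k$ matrix, and the $\mathbf Z_i$ are i.i.d. with independent components of densities $g_1,\dots,g_k$.

Let $\mathcal G$ be the set of absolutely continuous densities $g$ with mean zero, variance one and finite Fisher information for location, such that $\{g>0\}$ is an interval. We assume that

- **(A1)** each $g_j$ belongs to $\mathcal G$, and
- **(A2)** at most one $g_j$ is Gaussian.

Given an estimator $\mathbf W$ of $\boldsymbol\Lambda^{-1}$, reorder its rows and write $\mathbf W\boldsymbol\Lambda=\mathbf D(\mathbf I_k+\boldsymbol\varepsilon)$, where $\mathbf D$ is diagonal and $\boldsymbol\varepsilon$ has a zero diagonal. Performance is measured by the asymptotic covariance matrices $\mathbf V_{pq}$ of $n^{1/2}(\varepsilon_{pq},\varepsilon_{qp})'$, $p<q$. We write $\preceq$ for the Loewner order, and put

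$$\mathbf M(x,y):=\begin{pmatrix}1+x&1\\1&1+y\end{pmatrix}.$$

Throughout, $N$ is standard normal, with density $\phi$ and distribution function $\Phi$. The norm of $L^2(\phi)$ is $\|\cdot\|$, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials. The operator $\mathcal Hu:=u+xu'-u''$ satisfies $\mathcal Hh_m=(m+1)h_m$.

For $g\in\mathcal G$ with distribution function $G$, let $\varphi_g:=-g'/g$, $J_g:=\varphi_g\circ G^{-1}$ and $Q:=G^{-1}\circ\Phi$. With $\langle a,b\rangle:=\int_0^1ab$, integration by parts gives

$$A:=\langle\Phi^{-1},J_g\rangle=\mathrm E[1/Q'(N)],\qquad B:=\langle\Phi^{-1},G^{-1}\rangle=\mathrm E[Q'(N)].$$

The Cauchy–Schwarz inequality yields $AB\ge1$. This is the familiar step in elementary proofs of the Chernoff–Savage theorem (Gastwirth and Wolff 1968).

The quadratic Wasserstein distance satisfies $W_2^2(g,\phi)=2(1-B)$, so $0<B<1$ unless $g=\phi$. Define the *efficacy* of $g\neq\phi$ by

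$$e(g):=\frac{(A-B)^2}{1-B^2}\ \ge\ \frac1{B^2}-1\ \ge\ W_2^2(g,\phi),\tag{1}$$

and set $e(\phi):=0$. The one-unit asymptotic variance obtained by Jha et al. (2026) is $1/e(g)$.

## 2 Blind spots of rank-based central sequences

### 2.1 Fixed scores

Let $f=(f_1,\dots,f_k)$ be standardized reference densities, and let $R_{ip}$ be the rank of the $i$th residual in component $p$. The $R$-estimator of Hallin and Mehta (2015) is built from centered versions of

$$n^{-1/2}\sum_{i=1}^nJ_{f_p}\Big(\frac{R_{ip}}{n+1}\Big)F_q^{-1}\Big(\frac{R_{iq}}{n+1}\Big),\qquad p\ne q.$$

In the coordinates $\boldsymbol\varepsilon$, its cross-information matrix is block diagonal, with blocks

$$\boldsymbol\Gamma_{pq}(f,g)=\mathrm E[\mathbf s_f\mathbf s_g'],\qquad \mathbf s_f:=\big(J_{f_p}(U_1)F_q^{-1}(U_2),\ F_p^{-1}(U_1)J_{f_q}(U_2)\big)',$$

where $U_1,U_2$ are independent and uniform on $(0,1)$. When these blocks are invertible,

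$$\mathbf V_{pq}=\boldsymbol\Gamma_{pq}(f,g)^{-1}\,\boldsymbol\Gamma_{pq}(f,f)\,\big(\boldsymbol\Gamma_{pq}(f,g)^{-1}\big)'.\tag{2}$$

Let $\mathcal S$ be a space of centered scores in $L^2(0,1)$. Call a non-Gaussian $g\in\mathcal G$ a *blind spot* of $\mathcal S$, with constant $\kappa$, if

$$\langle a,J_g\rangle=\kappa\,\langle a,G^{-1}\rangle\qquad\text{for all }a\in\mathcal S.\tag{3}$$

Suppose that two components have such a density. The score for rotating them is $J_g(U_1)G^{-1}(U_2)-G^{-1}(U_1)J_g(U_2)$. By (3), it is orthogonal to every product $a(U_1)b(U_2)$ with $a,b\in\mathcal S$. In particular, $\boldsymbol\Gamma_{pq}(f,g)$ annihilates $(1,-1)'$ whenever the scores of $f$ lie in $\mathcal S$.

**Proposition 2.1.** *Let $\mathcal S$ be finite-dimensional.*

*(i) $\mathcal S$ has blind spots arbitrarily close to $\phi$ in $W_2$ that are smooth, positive, and have moments of all orders. They can be chosen log-concave. Alternatively, they can be chosen with nonzero excess kurtosis.*

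*(ii) If $\Phi^{-1}\notin\mathcal S$, the blind spots in (i) can be chosen with $\kappa=1$. If $\Phi^{-1}\in\mathcal S$, no blind spot has $\kappa=1$.*

**Corollary 2.1.** *Let $f$ satisfy the regularity assumptions of Hallin and Mehta (2015), with at most one Gaussian $f_j$. There is a $g\in\mathcal G$ such that, if all components have density $g$, JADE and kurtosis-based FastICA are root-$n$ consistent, while $n^{1/2}$ times the error of the $f$-score one-step $R$-estimator tends to infinity in probability. This holds for any discretized root-$n$ consistent preliminary and any invertible, consistent estimator of the cross-information matrix.*

Hallin and Mehta note that root-$n$ consistency holds under "most" densities. The corollary shows that this qualification, left implicit in their Proposition 3.1, is needed for every reference density.

### 2.2 Data-driven scores

Proposition 2.1 covers selection from a finite list of reference densities, since all their scores span a finite-dimensional space. Selection from a compact continuum does not give a positive bound either.

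**Proposition 2.2.** *Let $\mathcal F\subset\mathcal G\setminus\{\phi\}$ be such that $\{(J_f,F^{-1}):f\in\mathcal F\}$ is compact in $L^2(0,1)^2$. There is a sequence of common component densities along which the asymptotic variances of kurtosis-based FastICA stay bounded, while the trace of (2) tends to infinity uniformly over $f_p,f_q\in\mathcal F$.*

The trace is taken to be infinite when $\boldsymbol\Gamma_{pq}(f,g)$ is singular. The proposition does not cover families that accumulate at $\phi$, such as skew-$t$ densities with unbounded degrees of freedom.

There is, however, a data-driven score that requires no fitting: $G^{-1}$ itself, whose empirical version is the vector of order statistics. Since $\langle G^{-1},J_g\rangle=\langle G^{-1},G^{-1}\rangle=1$, a blind spot survives the addition of $G^{-1}$ to $\mathcal S$ exactly when $\kappa=1$. Proposition 2.1(ii) therefore says that *the order statistics remove all blind spots if and only if $\mathcal S$ contains the van der Waerden score*. We now study the smallest such choice.

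## 3 $R$-estimation with van der Waerden scores and order statistics

Assume that

- **(C1)** a preliminary estimator $\tilde{\mathbf W}$ is available, with error $\tilde{\boldsymbol\varepsilon}=O_{\rm P}(n^{-1/2})$.

Rescale its rows so that the components of $\tilde{\mathbf Z}_i:=\tilde{\mathbf W}(\mathbf X_i-\bar{\mathbf X})$ have empirical variance one. Let $R_{ip}$ be their ranks, with ties broken arbitrarily. Take $a_n(i)$ to be the positive multiple of $\Phi^{-1}(i/(n+1))$ for which $\sum_ia_n(i)^2=n$, and put

$$S_{pq}:=\frac1n\sum_i\tilde Z_{ip}\tilde Z_{iq},\qquad T_{pq}:=\frac1n\sum_ia_n(R_{ip})\tilde Z_{iq}.$$

Estimate $B(g_p)$ by $\hat B_p:=T_{pp}$. To estimate $A(g_p)$, choose any $q\ne p$ and let $T^+_{pq}$ be $T_{pq}$ recomputed with the ranks of $\tilde Z_{ip}+n^{-1/2}\tilde Z_{iq}$. Then put $\hat A_p:=n^{1/2}(T^+_{pq}-T_{pq})$. Define

$$\hat\lambda_p:=\frac{\hat A_p-\hat B_p}{1-\hat B_p^2},\qquad \hat e_p:=\hat\lambda_p(\hat A_p-\hat B_p),\qquad \Delta_{pq}:=S_{pq}+\hat\lambda_p(T_{pq}-\hat B_pS_{pq}),$$

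except that $\hat\lambda_p:=0$ if $1-\hat B_p\le n^{-1/4}$. This exception accommodates a Gaussian component.

The one-step estimator is $\mathbf W^R:=(\mathbf I_k-\mathbf C)\tilde{\mathbf W}$, where $\mathbf C$ has a zero diagonal and

$$(C_{pq},C_{qp})':=\mathbf M(\hat e_p,\hat e_q)^{-1}(\Delta_{pq},\Delta_{qp})'.$$

This is the score projection of Pham and Garat (1997), applied to the span of $G^{-1}$ and $\Phi^{-1}$ rather than to fixed nonlinearities.

**Proposition 3.1.** *Under (A1), (A2) and (C1), $\mathbf W^R$ is defined with probability tending to one. Its error $n^{1/2}\boldsymbol\varepsilon$ is asymptotically centered normal, distinct pairs $\{p,q\}$ are asymptotically independent, and*

$$\mathbf V^R_{pq}=\mathbf M\big(e(g_p),e(g_q)\big)^{-1}.$$

The inverse exists by (1) and (A2). The asymptotic variance of $n^{1/2}\varepsilon_{pq}$ is $[e(g_p)+e(g_q)/(1+e(g_q))]^{-1}$. It is strictly smaller than the one-unit variance $1/e(g_p)$ unless $g_q$ is Gaussian.

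## 4 Asymptotic relative efficiencies

### 4.1 The competitors

Let $\mathcal K$ be a finite-dimensional space of functions that contains $1$ and $z$. We always restrict attention to densities with $\mathcal K\subset L^2(g)$. An estimator is *of type $\mathcal K$* if

$$n^{1/2}\varepsilon_{pq}=n^{-1/2}\sum_i\xi_{pq}(\mathbf Z_i)+o_{\rm P}(1),$$

where the $\xi_{pq}$ are centered, square-integrable, and satisfy, for all $j\ne l$,

$$\mathrm E[\xi_{pq}\,\varphi_{g_j}(Z_j)Z_l]=-\delta_{pj}\delta_{ql},\qquad \mathrm E[\xi_{pq}Z_l\mid Z_j=\cdot\,]\in\mathcal K.\tag{4}$$

The first condition is the usual regularity identity. For affine-equivariant estimators it follows from Le Cam's third lemma. We consider four spaces.

- $\mathcal P_2$ and $\mathcal P_3$ consist of the polynomials of degree at most two and three. Any regular estimator that is a smooth function of the sample moments of order at most $d+1$ is of type $\mathcal P_d$, provided those moments have finite variances.
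- $\mathcal K_{\rm kur}:=\operatorname{span}(1,z,z^3)$ covers FOBI, JADE and both versions of kurtosis-based FastICA. Their influence functions are combinations of $Z_pZ_q$, $(Z_p^3-\mathrm EZ_p^3)Z_q$ and $Z_j^2Z_pZ_q$, with distinct indices (Miettinen et al. 2015).
- $\mathcal K_\psi:=\operatorname{span}(1,z,\psi)$ covers FastICA with nonlinearity $\psi$. We assume that $\psi$ is $C^3$ and not affine, and that $\psi'$, $z\psi''$ and $\psi'''$ are bounded. Its Hermite coefficients are denoted by $\psi_m$.

For $Z$ with density $g$, define $e_{\mathcal K}(g)$ by

$$1+e_{\mathcal K}(g):=\sup_{v\in\mathcal K}\mathrm E[2v'(Z)-v(Z)^2].\tag{5}$$

**Lemma 4.1.** *Every estimator of type $\mathcal K$ satisfies $\mathbf V_{pq}\succeq\mathbf M(e_{\mathcal K}(g_p),e_{\mathcal K}(g_q))^{-1}$.*

When $\mathcal K=\operatorname{span}(1,z,v)$, definition (5) becomes

$$e_{\mathcal K}(g)=\frac{\big(\mathrm E[Zv(Z)-v'(Z)]\big)^2}{\operatorname{Var}v(Z)-\big(\mathrm E[Zv(Z)]\big)^2}.\tag{6}$$

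This is the reciprocal of the asymptotic variance of one-unit FastICA with nonlinearity $v$ (Ollila 2010; Nordhausen et al. 2011). Thus $e(g)/e_{\mathcal K}(g)$ is the efficiency of the estimator of Jha et al. relative to one-unit FastICA with the best nonlinearity in $\mathcal K$. It is also the efficiency of $\mathbf W^R$ for $\varepsilon_{12}$ when $g_1=g$ and $g_2=\phi$.

### 4.2 The Hodges–Lehmann constants

Define

$$\mathrm{HL}(\mathcal K):=\lim_{\delta\downarrow0}\ \inf\Big\{\frac{e(g)}{e_{\mathcal K}(g)}:\ g\in\mathcal G,\ 0<W_2(g,\phi)\le\delta\Big\}.$$

Let $\mathrm{HL}_{\rm lc}(\mathcal K)$ be the same limit over log-concave $g$. A Wasserstein ball imposes no bound on higher moments or on Fisher information, so Edgeworth expansions cannot be used to compute the first of these limits.

**Proposition 4.1.** *For the polynomial spaces, the constants are as follows.*

| $\mathcal K$ | Competitors | $\mathrm{HL}$ | $\mathrm{HL}_{\rm lc}$ |
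|---|---|---|---|
| $\mathcal P_2$ | moments up to order three | $3/4$ | $1$ |
| $\mathcal K_{\rm kur}$ | FOBI, JADE, kurtosis-based FastICA | $16/25$ | $1$ |
| $\mathcal P_3$ | moments up to order four | $16/25$ | $48/49$ |

*For a nonlinearity $\psi$,*

$$\mathrm{HL}(\mathcal K_\psi)=\sum_{m\ge2}\psi_m^2\Big/\sum_{m\ge2}\frac{(m+1)^2}{4m}\,\psi_m^2.\tag{7}$$

For $\psi=\tanh$, the nonlinearity in the simulations of Hallin and Mehta, numerical evaluation of (7) gives about $0.68$.

The proposition yields bounds that hold for all component densities.

**Corollary 4.1.** *Let $\mathcal K$ be one of the four spaces, and let $0<c<\mathrm{HL}(\mathcal K)$.*

*(i) There is a constant $C=C(c,\mathcal K)$ such that, in every model satisfying (A1) and (A2), and for every estimator of type $\mathcal K$,*

$$\mathbf V^R_{pq}\preceq c^{-1}\mathbf V_{pq}+C\,\mathbf I_2.$$

*No such constant exists if $c>\mathrm{HL}(\mathcal K)$. For log-concave components and the polynomial spaces, both statements hold with $\mathrm{HL}_{\rm lc}$ in place of $\mathrm{HL}$.*

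*(ii) Over all these models, and all estimators of type $\mathcal K$ that whiten by the sample covariance matrix,*

$$\inf\ \operatorname{tr}\mathbf V_{pq}\big/\operatorname{tr}\mathbf V^R_{pq}>0.$$

Part (ii) applies to FOBI, JADE and FastICA. There is no bound in the opposite direction: $e_{\mathcal K_{\rm kur}}$, for instance, vanishes at every mesokurtic density, whereas $e$ vanishes only at $\phi$.

The two constants equal to one are Chernoff–Savage statements that hold in the limit only. For $\mathcal K_{\rm kur}$, consider $g(z)\propto\exp(-bz^4)$. Then $\varphi_g$ belongs to $\mathcal K_{\rm kur}$. It is not a combination of $z$ and $\Phi^{-1}(G(z))$, since the latter grows quadratically. Hence $e(g)<e_{\mathcal K_{\rm kur}}(g)$.

### 4.3 Efficacies near the Gaussian

Proposition 4.1 rests on a description of all the ways in which a density can approach $\phi$. For $g\ne\phi$, write

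$$Q(x)/B=x+r(x),\qquad \rho^2:=\|r\|^2=B^{-2}-1.$$

The remainder $r$ is orthogonal to $h_0$ and $h_1$. Every sequence of densities with $W_2(g,\phi)\to0$ has a subsequence along which

$$r/\rho\to\sum_{m\ge2}c_mh_m\ \text{ weakly in }L^2(\phi),\qquad (AB-1)/\rho^2\to\theta\in[0,\infty].\tag{8}$$

Let $\tau:=1-\sum_mc_m^2\ge0$ be the mass lost in the weak limit.

**Lemma 4.2.** *Along a sequence satisfying (8):*

*(i) $e(g)/\rho^2\to(1+\theta)^2$, and $\theta\ge\sum_mmc_m^2$.*

*(ii) For $\mathcal K=\mathcal P_2$, $\mathcal K_{\rm kur}$ or $\mathcal P_3$,*

$$\limsup\ e_{\mathcal K}(g)/\rho^2\le\tau+\sum_{m\ge2,\ h_m\in\mathcal K}(m+1)^2c_m^2.$$

*(iii) $e_{\mathcal K_\psi}(g)/\rho^2\to\big(\sum_{m\ge2}(m+1)c_m\psi_m\big)^2\big/\sum_{m\ge2}\psi_m^2$.*

*(iv) If the densities are log-concave and $\theta<\infty$, then $\tau=0$.*

Smooth departures from normality involve the eigenvalues $3,4,\dots$ of $\mathcal H$. Variance carried by a rare, distant cluster behaves like an additional eigenvalue $1$, and log-concavity rules such clusters out. The numbers $3/4$, $16/25$ and $48/49$ are the constants in Kantorovich's inequality for the intervals $[1,3]$, $[1,4]$ and $[3,4]$.

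## A Supplemental material: Proofs

Inside expectations, functions of $x$ are evaluated at $N$ unless another argument is shown. Scores are identified with functions of $x$ through $u=\Phi(x)$.

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Let $S$ be smooth, with $1+S'>0$, and put $Q=x+S$. The density of $Q(N)$ at the point $Q(x)$ is $\phi(x)/Q'(x)$, so its location score there is $J=x/Q'+Q''/Q'^2$. Hence

$$\mathcal D(S):=J-Q=-S-\frac{xS'}{1+S'}+\frac{S''}{(1+S')^2}.$$

The operator $\mathcal D$ is additive over functions with disjoint supports, and its linearization at zero is $-\mathcal H$. The space $\mathcal H(C_c^\infty)$ is dense in $L^2(\phi)$, because applying $\mathcal H$ to smooth cutoffs of $h_m$ approximates $(m+1)h_m$.

(i) Let $a_1,\dots,a_\ell$ be a basis of $\mathcal S$. By density, there are $S_1,\dots,S_\ell\in C_c^\infty$ with $\mathrm E[a_i\mathcal HS_j]=\delta_{ij}$. The map

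$$\Psi(\vartheta):=\Big(\mathrm E\Big[a_i\,\mathcal D\Big(\sum_j\vartheta_jS_j\Big)\Big]\Big)_{i\le\ell}$$

is smooth near zero, with $\Psi(0)=0$ and derivative $-\mathbf I_\ell$.

Let $S_*$ be supported to the right of all the $S_j$, with $\|\mathcal D(S_*)\|$ small. The inverse function theorem gives a small $\vartheta$ with $\Psi(\vartheta)=-(\mathrm E[a_i\mathcal D(S_*)])_i$. For $S=S_*+\sum_j\vartheta_jS_j$, the function $\mathcal D(S)$ is then orthogonal to $\mathcal S$. The standardized law of $Q(N)$ therefore satisfies (3), with $\kappa=\operatorname{Var}Q(N)$.

For the log-concave example, take $S_*$ to be a small multiple of a nonzero bump function. Then $Q$ is not affine. Since $S$ has fixed compact support and is small in $C^3$, the score $J$ is increasing.

For the second example, take $S_*(x)=\chi(x)\exp(\lambda x-2\lambda^2)$. Here $\chi$ is smooth and nondecreasing, vanishes on an open half-line containing the supports of the $S_j$, and equals one near $+\infty$. Since $S_*'\ge0$,

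$$|\mathcal D(S_*)|\le|S_*|+|xS_*'|+|S_*''|,$$

and the right side tends to zero in $L^2(\phi)$ as $\lambda\to\infty$. Moreover, $\mathrm ES_*^4\to1$, while $\mathrm E[|N|^iS_*^j]\to0$ for $j=1,2,3$ and every $i\ge 0$. The first four moments of $Q(N)$ thus tend to $0,1,0,4$, and its excess kurtosis tends to one.

In both examples $\|S\|\to0$, the density is smooth and positive, and $Q$ and $J$ have moments of all orders.

(ii) If $\Phi^{-1}\notin\mathcal S$, the functions $1,x,a_1,\dots,a_\ell$ are linearly independent. Add the two equations $\mathrm ES=0$ and $\mathrm E[2NS+S^2]=0$. They are also additive over disjoint supports, and their linearizations are $\mathrm E[\mathcal HS]$ and $\mathrm E[N\mathcal HS]$. The same argument, with $\ell+2$ functions $S_j$, gives $\mathrm EQ=0$ and $\mathrm EQ^2=1$. Hence $\kappa=1$.

If $\Phi^{-1}\in\mathcal S$ and $\kappa=1$, then $A=B$. Since $AB\ge1\ge B$, this forces $g=\phi$. $\square$

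**Proof of Corollary 2.1.** Let $g$ be a blind spot, with nonzero excess kurtosis, of the span of all the $J_{f_j}$ and $F_j^{-1}$. It has eight moments, so JADE and kurtosis-based FastICA are root-$n$ consistent (Miettinen et al. 2015).

The full cross-information matrix $\boldsymbol\Gamma$ is singular. Choose $\mathbf b\ne\mathbf 0$ with $\mathbf b'\boldsymbol\Gamma=\mathbf 0$. Let $\mathbf l$ be the vector of free parameters and $\tilde{\mathbf l}$ its preliminary estimator. By Proposition 2.3 and Corollary 2.1 of Hallin and Mehta, the rank-based central sequence satisfies

$$\boldsymbol\Delta(\tilde{\mathbf l})=\boldsymbol\Delta(\mathbf l)-\boldsymbol\Gamma\,n^{1/2}(\tilde{\mathbf l}-\mathbf l)+o_{\rm P}(1),$$

and $\boldsymbol\Delta(\mathbf l)$ is asymptotically normal. Its limiting covariance is nonsingular because at most one $f_j$ is Gaussian. Hence $\mathbf b'\boldsymbol\Delta(\tilde{\mathbf l})$ has a nondegenerate normal limit.

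The one-step estimator solves $\hat{\boldsymbol\Gamma}\,n^{1/2}(\hat{\mathbf l}-\tilde{\mathbf l})=\boldsymbol\Delta(\tilde{\mathbf l})$. Since $\mathbf b'\hat{\boldsymbol\Gamma}=o_{\rm P}(1)$, it follows that $n^{1/2}|\hat{\mathbf l}-\tilde{\mathbf l}|\to\infty$ in probability. $\square$

**Proof of Proposition 2.2.** Let $g$ be the standardized version of $(1-\pi)\phi+\pi\phi(\cdot-\pi^{-1/2})$, and let $\pi\downarrow0$. Before standardization, the variance tends to two, and the Fisher information is at most one by convexity. Thus

$$J_g\to\sqrt2\,\Phi^{-1},\qquad G^{-1}\to\Phi^{-1}/\sqrt2,$$

pointwise and with bounded norms, hence weakly in $L^2(0,1)$. Weak convergence is uniform over compact sets of test functions. Therefore $\boldsymbol\Gamma_{pq}(f,g)(1,-1)'\to\mathbf 0$, uniformly in $f$.

By compactness, the Fisher informations in $\mathcal F$ are bounded away from one. The matrices $\boldsymbol\Gamma_{pq}(f,f)$ are then uniformly positive definite, and the trace of (2) diverges uniformly.

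Finally, the moments of $g$ satisfy $\mu_3^2=O(1/\pi)$, $\mu_4\sim1/(4\pi)$ and $\mu_6\sim1/(8\pi^2)$. By (6), $e_{\mathcal K_{\rm kur}}(g)\to1$. The asymptotic variances of deflation-based FastICA are $1/e_{\mathcal K_{\rm kur}}$ and $1+1/e_{\mathcal K_{\rm kur}}$, and those of the symmetric version are $1/4+1/(2e_{\mathcal K_{\rm kur}})$ (Miettinen et al. 2015, Corollaries 1 and 2). $\square$

### A.2 Proof of Proposition 3.1

We use the following classical result, which combines Jurečková (1969) with Hájek's representation (Hájek and Šidák 1967, Chapter V). Let the $Z_i$ be i.i.d. with density $g\in\mathcal G$. Let the constants $b_{ni}$ satisfy $\sum_ib_{ni}=0$, $\sum_ib_{ni}^2\to b^2<\infty$ and $\max_i|b_{ni}|\to0$. If $R_i(t)$ is the rank of $Z_i+tb_{ni}$, then, uniformly for $|t|\le1$,

$$\sum_ib_{ni}\,a_n(R_i(t))=\sum_ib_{ni}\Phi^{-1}(G(Z_i))+tAb^2+o_{\rm P}(1).\tag{9}$$

We pass to several regressors by the convexity argument of Heiler and Willers (1988). Fix $p$, let $\mathbf Y_i:=(Z_{ij})_{j\ne p}$ and $N_{ip}:=\Phi^{-1}(G_p(Z_{ip}))$, and let $R_i(\mathbf w)$ be the rank of $Z_{ip}+n^{-1/2}\mathbf w'\mathbf Y_i$. The function

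$$D_n(\mathbf w):=\sum_ia_n(R_i(\mathbf w))\,(Z_{ip}+n^{-1/2}\mathbf w'\mathbf Y_i)$$

is a maximum of affine functions, hence convex. Apply (9) conditionally on the $\mathbf Y_i$, with $b_{ni}=n^{-1/2}\mathbf w'(\mathbf Y_i-\bar{\mathbf Y})$, and integrate over $t\in[0,1]$. This gives, for each $\mathbf w$,

$$D_n(\mathbf w)-D_n(\mathbf 0)-n^{-1/2}\sum_iN_{ip}\mathbf w'\mathbf Y_i\ \to\ \tfrac12A_p|\mathbf w|^2\quad\text{in probability}.$$

When convex functions converge pointwise to a differentiable limit, their subgradients converge locally uniformly. Consequently, uniformly for bounded $\mathbf w$,

$$n^{-1/2}\sum_ia_n(R_i(\mathbf w))\mathbf Y_i=n^{-1/2}\sum_iN_{ip}\mathbf Y_i+A_p\mathbf w+o_{\rm P}(1).\tag{10}$$

Also, $D_n(\mathbf 0)/n\to B_p$, by $L^2$ convergence of the scores and of the empirical quantile function. Hence $n^{-1}\sum_ia_n(R_i(\mathbf w))Z_{ip}\to B_p$, uniformly for bounded $\mathbf w$.

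The procedure is equivariant under permutations and sign changes of the rows. We may therefore assume that $\tilde{\mathbf W}\boldsymbol\Lambda=\tilde{\mathbf D}(\mathbf I_k+\tilde{\boldsymbol\varepsilon})$ with $\tilde{\mathbf D}\to\mathbf I_k$. With bars denoting sample means, we obtain, for $p\ne q$,

$$S_{pq}=\overline{Z_pZ_q}+\tilde\varepsilon_{pq}+\tilde\varepsilon_{qp}+o_{\rm P}(n^{-1/2}),$$

$$T_{pq}=\overline{N_pZ_q}+A_p\tilde\varepsilon_{pq}+B_p\tilde\varepsilon_{qp}+o_{\rm P}(n^{-1/2}),$$

and $\hat B_p\to B_p$. Passing from $T_{pq}$ to $T_{pq}^+$ adds one to the coordinate $w_q$, up to an $o_{\rm P}(1)$ change in $\mathbf w$. By (10), $\hat A_p\to A_p$.

If $g_p\ne\phi$, it follows that $\hat\lambda_p\to\lambda_p:=(A_p-B_p)/(1-B_p^2)$. If $g_p=\phi$, put $\lambda_p:=0$. The correlation between the order statistics of a Gaussian sample and the $a_n(i)$ is $1-O_{\rm P}(n^{-1}\log n)$ (de Wet and Venter 1972). Sorting is a contraction in the Euclidean norm, so $\hat B_p$ differs from that correlation by $O_{\rm P}(n^{-1/2})$. Thus $\hat\lambda_p=0$ with probability tending to one.

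In both cases $\hat e_p\to e(g_p)$. With $\zeta_p:=Z_p+\lambda_p(N_p-B_pZ_p)$,

$$\Delta_{pq}=\overline{\zeta_pZ_q}+(1+e(g_p))\,\tilde\varepsilon_{pq}+\tilde\varepsilon_{qp}+o_{\rm P}(n^{-1/2}).$$

The error of $\mathbf W^R$ is $\tilde{\boldsymbol\varepsilon}-\mathbf C+o_{\rm P}(n^{-1/2})$, and so

$$(\varepsilon_{pq},\varepsilon_{qp})'=-\mathbf M(e(g_p),e(g_q))^{-1}\big(\overline{\zeta_pZ_q},\overline{\zeta_qZ_p}\big)'+o_{\rm P}(n^{-1/2}).$$

Now $\mathrm E\zeta_p=0$, $\mathrm E[\zeta_pZ_p]=1$ and $\mathrm E\zeta_p^2=1+e(g_p)$. The vector $(\zeta_pZ_q,\zeta_qZ_p)'$ therefore has covariance $\mathbf M(e(g_p),e(g_q))$, and the vectors for distinct pairs are uncorrelated. The central limit theorem completes the proof. $\square$

### A.3 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Let $v_j$ be the projection of $\varphi_{g_j}$ on $\mathcal K$ in $L^2(g_j)$. For $v\in\mathcal K$, we have $\mathrm E[v(Z_j)\varphi_{g_j}(Z_j)]=\mathrm Ev'(Z_j)$. Hence

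$$\mathrm Ev_j(Z_j)=0,\qquad \mathrm E[Z_jv_j(Z_j)]=1,\qquad \mathrm Ev_j(Z_j)^2=1+e_{\mathcal K}(g_j).$$

The vector $(v_p(Z_p)Z_q,v_q(Z_q)Z_p)'$ thus has covariance $\mathbf M(e_{\mathcal K}(g_p),e_{\mathcal K}(g_q))$. The second condition in (4) allows us to replace $\varphi_{g_j}$ by $v_j$ in the first. The cross-covariance of this vector with $(\xi_{pq},\xi_{qp})'$ is therefore $-\mathbf I_2$, and the matrix Cauchy–Schwarz inequality gives the claim. $\square$

**Proof of Lemma 4.2.** We have $1+r'>0$ and $\mathrm Er'=0$, so that

$$AB=\mathrm E\frac1{1+r'}=1+\mathrm E\frac{r'^2}{1+r'}.\tag{11}$$

Since $Q$ is monotone and belongs to $L^2(\phi)$, integration by parts is valid against any polynomial $P$. It gives $\mathrm E[Pr']=\mathrm E[(NP-P')r]=O(\rho)$. In particular, $\mathrm E[h_m'r']=m\,\mathrm E[h_mr]$.

(i) By (1), $e(g)=(A/B-1)^2/\rho^2$. Since $A/B-1=\rho^2+(1+\rho^2)(AB-1)$, the first claim follows.

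For the second, let $\omega=\sum_{m=2}^Lc_mh_m$. Apply the inequality $1/y\ge2w-w^2y$ with $y=1+r'$ and $w=1-\rho\omega'$. As $\mathrm E\omega'=0$, (11) yields

$$AB-1\ge2\rho\,\mathrm E[\omega'r']-\rho^2\mathrm E[\omega'^2]-\rho^2\mathrm E[\omega'^2r']=\rho^2\sum_{m=2}^Lmc_m^2+o(\rho^2).$$

Divide by $\rho^2$, pass to the limit, and let $L\to\infty$.

(ii) Let $Y:=N+r(N)$. The polynomial spaces are invariant under rescaling, so

$$1+e_{\mathcal K}(g)=(1+\rho^2)\sup_{v\in\mathcal K}\mathrm E[2v'(Y)-v(Y)^2].\tag{12}$$

The higher moments of $Y$ are not controlled, and we therefore truncate. Put $t:=\rho^{-1/5}$ and $\Omega:=\{|r(N)|\le t\}$. Then $\mathrm P(\Omega^c)\le\rho^{12/5}$. By Hölder's inequality, for each fixed polynomial $P$,

$$\mathrm E[|P|;\Omega^c]=o(\rho^2),\qquad \mathrm E[|Pr|;\Omega^c]=o(\rho^2).\tag{13}$$

In particular, $r\mathbf 1_\Omega/\rho$ has the same weak limit as $r/\rho$. Weak lower semicontinuity of the norm gives

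$$\mathrm E[Y^2;\Omega]=1+\mathrm E[r^2;\Omega]+o(\rho^2)\ge1+(1-\tau)\rho^2+o(\rho^2).\tag{14}$$

If $\deg P\le6$, then $|P(Y)-P(N)-P'(N)r|$ is at most a constant times $r^2(1+N^4+r^4)$. Moreover,

$$\mathrm E[r^2(1+N^4+r^4);\Omega]\le(1+2t^4)\rho^2+t^2\,\mathrm E[N^4;|N|>t]=o(\rho).$$

Together with (13), this shows that

$$\mathrm E[P(Y);\Omega]=\mathrm EP+\mathrm E[P'r]+o(\rho)\|P\|.\tag{15}$$

The error is uniform over polynomials of degree at most six, by linearity.

Write $v(y)=y+u(y)$, with $u=\sum_mu_mh_m\in\mathcal K$. Discarding the nonpositive term $-\mathrm E[v(Y)^2;\Omega^c]$, we get

$$\mathrm E[2v'(Y)-v(Y)^2]\le2-\mathrm E[Y^2;\Omega]+2\big\{\mathrm Eu'(Y)-\mathrm E[Yu(Y);\Omega]\big\}-\mathrm E[u(Y)^2;\Omega].\tag{16}$$

Since $\deg u'\le2$, $\mathrm EY=0$ and $\mathrm EY^2=1+\rho^2$, we have

$$\mathrm Eu'(Y)=\mathrm Eu'+O(\rho^2)\|u\|=\mathrm E[Nu]+O(\rho^2)\|u\|.$$

Next, $(xu)'=\mathcal Hu+u''$, and $u''$ is affine, hence orthogonal to $r$. By (15), the expression in braces in (16) equals

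$$-\rho\sum_{m\ge2}(m+1)u_mc_m+o(\rho)\|u\|.$$

Again by (15), $\mathrm E[u(Y)^2;\Omega]=(1+o(1))\|u\|^2$. Maximizing (16) over $u$ and using (14), we bound the supremum in (12) by

$$1-(1-\tau)\rho^2+\rho^2\sum_{m\ge2,\ h_m\in\mathcal K}(m+1)^2c_m^2+o(\rho^2).$$

Multiplying by $1+\rho^2$ proves (ii).

(iii) The function $\Theta(z):=z\psi(z)-\psi'(z)$ has a bounded second derivative, and satisfies $\mathrm E\Theta=0$ and $\Theta'=\mathcal H\psi\in L^2(\phi)$. The variable $Z=BY$ differs from $N+r(N)$ by $O(\rho^2)$ in $L^2$. Hence

$$\mathrm E\Theta(Z)=\mathrm E[r\,\mathcal H\psi]+O(\rho^2)=\rho\sum_{m\ge2}(m+1)c_m\psi_m+o(\rho).$$

As $\psi$ is Lipschitz, the denominator of (6) tends to $\sum_{m\ge2}\psi_m^2$.

(iv) If $g$ is log-concave, $g\circ G^{-1}$ is concave and nonnegative. Therefore $g(G^{-1}(u))\ge\min(u,1-u)\sup g$. Unit variance forces $\sup g\ge12^{-1/2}$, so

$$Q'(x)\le\sqrt{12}\,\phi(x)/\Phi(-|x|)\le\sqrt{12}\,(1+|x|).$$

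Since $\theta<\infty$, (11) gives $\mathrm E[r'^2/(1+|N|)]=O(\rho^2)$. The functions $r/\rho$ are thus bounded in $H^1[-L,L]$ for each $L$. They converge locally uniformly, and $r(0)=O(\rho)$.

To control the tails, integrate by parts on $[-L,0]$ and on $[0,L]$:

$$\begin{aligned}\int_{-L}^L|x|r^2\phi&\le2\phi(0)r(0)^2+2\int_{-L}^L|rr'|\phi\\&\le2\phi(0)r(0)^2+\frac12\int_{-L}^L(1+|x|)r^2\phi+2\,\mathrm E\frac{r'^2}{1+|N|}.\end{aligned}$$

Rearranging and letting $L\to\infty$ gives $\mathrm E[|N|r^2]=O(\rho^2)$. Hence $r/\rho$ converges strongly in $L^2(\phi)$, and $\tau=0$. $\square$

### A.4 Proofs of Proposition 4.1 and Corollary 4.1

**Proof of Proposition 4.1: lower bounds.** It suffices to consider sequences satisfying (8). By Lemma 4.2, $e_{\mathcal K}/\rho^2$ is bounded. If $\theta=\infty$, the ratio $e/e_{\mathcal K}$ therefore diverges, and we may assume that $\theta<\infty$.

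Let $\eta$ be a random variable equal to $1$ with probability $\tau$, and to $m+1$ with probability $c_m^2$. By Lemma 4.2(i), $1+\theta\ge\mathrm E\eta$. For $\mathcal K\subset\mathcal P_d$, put $\bar\eta:=\min(\eta,d+1)$. Lemma 4.2(ii) gives

$$\liminf\ e/e_{\mathcal K}\ \ge\ (\mathrm E\bar\eta)^2/\mathrm E\bar\eta^2.$$

If $0<\alpha\le\bar\eta\le\beta$, then

$$\mathrm E\bar\eta^2\le(\alpha+\beta)\mathrm E\bar\eta-\alpha\beta\le\frac{(\alpha+\beta)^2}{4\alpha\beta}(\mathrm E\bar\eta)^2,$$

which is Kantorovich's inequality. With $\alpha=1$ and $\beta=3,4$, we obtain $3/4$ and $16/25$.

For log-concave densities, $\tau=0$ and we may take $\alpha=3$. This gives $1$ for $\mathcal P_2$ and $48/49$ for $\mathcal P_3$. For $\mathcal K_{\rm kur}$, put $w=c_3^2\le1$. The limiting ratio is at least $(3+w)^2/(16w)$, and $(3+w)^2-16w=(1-w)(9-w)\ge0$.

For $\mathcal K_\psi$, the Cauchy–Schwarz inequality and Lemma 4.2(i) give

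$$\Big(\sum_{m\ge2}(m+1)c_m\psi_m\Big)^2\le\theta\sum_{m\ge2}\frac{(m+1)^2}m\psi_m^2.$$

Combining this with Lemma 4.2(iii) and $(1+\theta)^2\ge4\theta$ yields the lower bound in (7).

**Proof of Proposition 4.1: sharpness.** Fix a polynomial $\omega=\sum_{m\ge2}c_mh_m$ with $\tau:=1-\|\omega\|^2\ge0$. We construct densities that satisfy (8) with $\theta=\sum_mmc_m^2$.

Let $\chi\in C_c^\infty$ equal one on $[-1,1]$. For $s\downarrow0$, put

$$Q_0(x):=x+s\,\omega(x)\,\chi\big(x/\log(1/s)\big),\qquad Q_1:=Q_0+M\mathbf 1_{(a,\infty)}.$$

Here $M$ lies between constant multiples of $s^{-1/2}$ and $s^{-1}$, and $a$ is defined by $\mathrm P(N>a)=\tau s^2/M^2$. If $\tau=0$, there is no jump. In that case the law of $Q_0(N)$ is log-concave for small $s$, because the derivative of $x/Q_0'+Q_0''/Q_0'^2$ tends to one uniformly.

The cutoff changes polynomial Gaussian expectations by less than any power of $s$. Since $a=O(\sqrt{\log(1/s)})$ when $\tau>0$, each fixed polynomial $P$ satisfies

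$$M\,\mathrm E[|P|;N>a]=o(s^2).\tag{17}$$

It follows that

$$\mathrm EQ_1=o(s^2),\qquad \mathrm E[NQ_1]=1+o(s^2),\qquad \operatorname{Var}Q_1=1+s^2+o(s^2).$$

For each $s$, replace the indicator by a smooth nondecreasing step. Choose it steep enough that these moments, and the polynomial expectation in (18) below, change by $o(s^2)$. Then $Q_1'\ge Q_0'>0$, so

$$\mathrm E[1/Q_1']\le\mathrm E[1/Q_0']=1+s^2\sum_mmc_m^2+o(s^2).$$

Let $g\in\mathcal G$ be the standardized law of $Q_1(N)$. The last two displays and (17) give $\rho\sim s$, weak convergence of $r/\rho$ to $\omega$, and $\limsup(AB-1)/\rho^2\le\sum_mmc_m^2$. By Lemma 4.2(i), (8) holds with $\theta=\sum_mmc_m^2$.

For $\mathcal K_\psi$, take $M=s^{-1/2}$. Choose $c_m$ proportional to $(m+1)\psi_m/m$ for $2\le m\le L$, normalized so that $\theta=1$. Lemma 4.2(i) and (iii) show that $e/e_{\mathcal K_\psi}$ tends to (7) with its denominator truncated at $L$. Letting $L\to\infty$ proves (7).

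For the polynomial spaces, take $\omega\in\mathcal K$ and $v(y):=y-s\,\mathcal H\omega(y)$. The expansion used for (16), now without truncation, gives

$$\mathrm E[(2v'-v^2)(Q_0(N))]=1-s^2\|\omega\|^2+s^2\|\mathcal H\omega\|^2+o(s^2).\tag{18}$$

When $\tau>0$, we use only $\omega=c_dh_d$ with $c_d>0$ and $d\in\{2,3\}$, and we take $M$ to be the largest zero of $v$. Then $M\asymp s^{-1/(d-1)}$, and the polynomial $v(M+\cdot)$ has bounded coefficients. By (17), expansion (18) remains valid with $Q_1-\mathrm EQ_1$ in place of $Q_0$. Multiplying by $\operatorname{Var}Q_1$, as in (12), we find

$$\limsup\ \frac{e(g)}{e_{\mathcal K}(g)}\le\frac{\big(1+\sum_mmc_m^2\big)^2}{\tau+\sum_m(m+1)^2c_m^2}.$$

The choice $c_d^2=1/(d+2)$ gives $3/4$ for $d=2$ and $16/25$ for $d=3$. In the log-concave case $\tau=0$, the choices $\omega=h_2$ and $\omega=h_3$ give $1$, and $(c_2^2,c_3^2)=(4/7,3/7)$ gives $48/49$. $\square$

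**Proof of Corollary 4.1.** (i) All the constants in Proposition 4.1 are at most one, so $c<1$. By that proposition and (1), there is a $\delta>0$ such that

$$e(g)\ge\min\{c\,e_{\mathcal K}(g),\delta\}$$

for every density $g$ in the class under consideration.

If $e(g_p)$ and $e(g_q)$ are both smaller than $\delta$, then

$$\mathbf M(e(g_p),e(g_q))\succeq c\,\mathbf M(e_{\mathcal K}(g_p),e_{\mathcal K}(g_q)),$$

and Lemma 4.1 gives $\mathbf V^R_{pq}\preceq c^{-1}\mathbf V_{pq}$. Otherwise,

$$\operatorname{tr}\mathbf V^R_{pq}\le\operatorname{tr}\mathbf M(\delta,0)^{-1}=1+2/\delta=:C.$$

For sharpness, take $k=2$ and $g_2=\phi$, and let $g_1$ run through an extremal sequence. Compare $\mathbf W^R$ with deflation-based FastICA using the best nonlinearity in $\mathcal K$. The asymptotic variances of $n^{1/2}\varepsilon_{12}$ are $1/e(g_1)$ and $1/e_{\mathcal K}(g_1)$. Both diverge, and the ratio of the second to the first tends to the constant in Proposition 4.1. No larger $c$ is therefore possible.

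(ii) Whitening forces $\varepsilon_{pq}+\varepsilon_{qp}=-\overline{Z_pZ_q}+o_{\rm P}(n^{-1/2})$, so that $\operatorname{tr}\mathbf V_{pq}\ge1/2$. Part (i) then gives $\operatorname{tr}\mathbf V^R_{pq}\le(c^{-1}+4C)\operatorname{tr}\mathbf V_{pq}$. $\square$
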